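\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}_\eta}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}{2\to\infty}

\begin{document}
\title{Minimax Out-of-sample Extension for Latent Position Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the embedding into $\R^d$ of a vertex that is added to a latent position graph with $n$ vertices and sparsity factor $\rho_n$. Tang, Park and Priebe bounded the distance between the least squares extension and the truncated feature map by a multiple of $\delta_d^{-3}\sqrt{d\log n/(n\rho_n)}$, where $\delta_d$ is the gap below the $d$-th eigenvalue $\lambda_d$ of the kernel. We show, under explicit conditions on the signal strength, that the minimax error has order
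\[
\sqrt{\frac{d}{n\rho_n\lambda_d}}+\frac1{\delta_d}\sqrt{\frac{\lambda_d}{n}}.
\]
The worst-case error of least squares has exactly one more term, $1/(n\rho_n\lambda_d\delta_d)$, which can make it inconsistent when the minimax error vanishes. We then give a spectral extension, built from a cyclic orientation of the graph, that attains the minimax rate, even when the average degree is bounded. The kernel may have infinite rank, and the constants do not depend on the model or on $d$.
\end{abstract}

\section{Introduction}

In classical kernel methods one observes
\[
X_1,X_2,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}F
\]
and represents a point $x$ by an estimate of $\Phi_d(x)$, the first $d$ coordinates of the feature map of a kernel $\kappa$. Classification and clustering then take place in $\R^d$.

In a latent position graph \citep{HRH} the $X_i$ are hidden, and we see only edges drawn with probabilities $\rho_n\kappa(X_i,X_j)$. The adjacency spectral embedding still recovers the $\Phi_d(X_i)$ up to rotation \citep{TSP}. To avoid a new eigen-decomposition for each vertex that arrives later, \citet{TPP} inserted such a vertex into the existing embedding by least squares. Their main theorem bounds the error, with probability $1-2\eta$, by
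\begin{equation}\label{eq:old}
C\delta_d^{-3}\sqrt{d\log(n/\eta)/N}.
\end{equation}
Here $N=n\rho_n$, and $\delta_d=\lambda_d-\lambda_{d+1}$ is a gap in the spectrum of the kernel. They remarked that the power of $\delta_d$ might be an artifact of the proof.

Much has been learned since. For random dot product graphs of fixed dimension, \citet{LRTMP} proved concentration bounds and central limit theorems for out-of-sample extensions. \citet{YL} gave minimax lower bounds for in-sample estimation in models of finite rank. Kernels of infinite rank were treated by \citet{Lei} and by \citet{TC}. The row-wise in-sample bound of the latter has leading term $\sqrt{(d+\log n)/(N\lambda_d)}$ and a remainder that includes $1/(N\delta_d^2)$, and it requires $\delta_d\gtrsim N^{-1/2}$. For signals of finite rank $r$ and for $N\gtrsim\log n$, \citet{LWW} allow gaps down to about $\sqrt d\,(r\log n+1/\lambda_d)/N$. They also show that unequal noise variances bias a truncated eigenspace, and they discuss oracle and plug-in corrections. The gaps that these results allow are limited by the degree $N$. The sampling of the latent positions, on the other hand, blurs the spectrum only at the scale $n^{-1/2}$, which can be far smaller in a sparse graph.

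\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: An $n\times n$ adjacency matrix $A$, a dimension $d$, and the edges $\xi\in\{0,1\}^n$ of a new vertex.
\STATE \textbf{Output}: An embedding $T_n^\circ\in\R^d$ of the new vertex.
\STATE \textit{Step 1}: Drop at most two vertices so that $3$ divides $n$. Split $[n]$ into consecutive groups $I_1,I_2,I_3$ of equal size, indexed modulo $3$.
\STATE \textit{Step 2}: Let $A^\circ$ keep the entries of $A$ in the blocks $I_\ell\times I_{\ell+1}$, and let $A^{\rm in}$ keep those in the blocks $I_\ell\times I_\ell$. Their other entries are zero.
\STATE \textit{Step 3}: Let the columns of $S\in\R^{n\times d}$ be a basis of the invariant subspace of $A^\circ$ belonging to its $d$ eigenvalues of largest real part.
\STATE \textit{Step 4}: Return $T_n^\circ=(3S^TA^{\rm in}S)^{-1/2}S^T\xi$.
\end{algorithmic}
\caption{Cyclic out-of-sample extension}\label{alg}
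\end{algorithm}

In this paper we determine, up to absolute constants, both the worst-case error of the least squares extension and the best error that any extension can achieve. The two differ. Take $d$, $\lambda_d$ and $\eta$ fixed. Under the conditions given below, least squares has worst-case error of order
\[
N^{-1/2}+\delta_d^{-1}\bigl(n^{-1/2}+N^{-1}\bigr).
\]
Algorithm~\ref{alg} has error of order $N^{-1/2}+\delta_d^{-1}n^{-1/2}$, and this is minimax. For the last statement $N$ and $n\delta_d^2$ need only exceed a constant.

Our construction owes much to earlier work on non-symmetric matrices. \citet{CCF} and \citet{CWC} showed that asymmetric noise reduces spectral bias and permits small eigengaps. Their results concern low-rank matrices, and carry powers of the rank, the condition number and $\log n$. At bounded degree, non-symmetric matrices were used by \citet{BCN}, \citet{CS} and \citet{SM} to locate outlying eigenvalues and compute eigenvector overlaps. What we add is the extension in Algorithm~\ref{alg}, bounds that are free of rank, condition number and logarithmic factors, and matching lower bounds.

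We set up the model in \S\ref{sec:frame}. The two extensions and our results are in \S\ref{sec:oos}, and \S\ref{sec:ex} works out three examples. Remaining questions are collected in \S\ref{sec:conc}, and the two theorems are proved in the appendices.

\section{Framework}\label{sec:frame}

Fix a Borel probability measure $F$ on a compact metric space $\mathcal X$, a continuous positive semidefinite kernel $\kappa\colon\mathcal X^2\to[0,1]$, and $\rho=\rho_n\in(0,1]$. Draw $X_1,\dots,X_n$ independently from $F$. The adjacency matrix $A$ is symmetric with zero diagonal. Given the $X_i$, its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho\kappa(X_i,X_j)$. A new vertex at $x\in\supp F$ comes with a vector $\xi$ of further independent Bernoulli variables, with means $\rho\kappa(x,X_i)$.

The integral operator of $\kappa$ on $L^2(F)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_j$. The feature map and its truncation are
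\[
\Phi(x)=\bigl(\sqrt{\lambda_j}\,\psi_j(x)\bigr)_{j\ge1}\in\ell_2,\qquad
\Phi_d(x)=\bigl(\sqrt{\lambda_j}\,\psi_j(x)\bigr)_{j\le d}\in\R^d .
\]
By Mercer's theorem, $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on $\supp F$. Hence $\|\Phi(x)\|\le1$, $\sum_j\lambda_j\le1$ and $d\lambda_d\le1$. We assume that $\delta_d=\lambda_d-\lambda_{d+1}>0$. All our statements are non-asymptotic, so $\kappa$, $F$ and $d$ may vary with $n$.

We end with some notation. Throughout, $\eta\in(0,1/10]$ and
\[
N=n\rho,\qquad t=\log(1/\eta),\qquad L=\log(n/\eta).
\]
The spectral norm, the Frobenius (Hilbert--Schmidt) norm and the largest row norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\row}$. We write $Y^T$ for the transpose, $Y^*$ for the conjugate transpose, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Out-of-sample extension}\label{sec:oos}

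By an \emph{extension} we mean any measurable map $T$ from $(A,\xi)$ to $\R^d$. We write $T(x)$ for its value when the new vertex is at $x$.

\begin{definition}
Let the diagonal matrix $\Lambda_A$ hold the $d$ largest eigenvalues of $A$, and let $U_A$ hold corresponding orthonormal eigenvectors. The \emph{least squares extension} of \citet{TPP} is
\[
T_n(x)=(U_A\Lambda_A^{1/2})^\dagger\xi=\Lambda_A^{-1/2}U_A^T\xi .
\]
The \emph{cyclic extension} $T_n^\circ(x)$ is the output of Algorithm~\ref{alg}. Each is set to $0$ when its formula is undefined.
\end{definition}

\begin{definition}
The \emph{error} $\err(T)$ is the infimum of those $\eps$ for which there is an orthogonal matrix $W$, depending only on the model and on $(A,X_1,\dots,X_n)$, such that
\[
\Pr\bigl[\|\rho^{-1/2}WT(x)-\Phi_d(x)\|\le\eps\bigr]\ge1-\eta\qquad\text{for every }x\in\supp F .
\]
\end{definition}

A single rotation thus serves all new vertices, and a bound on $\err$ also covers a new position drawn independently from $F$. Both extensions have $d$ as their only tuning parameter. Both apply a stored $d\times n$ matrix to $\xi$, so inserting a vertex costs $O(d)$ operations per edge.

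\subsection{Cyclic extension and Nystr\"om approximation}

The two extensions have the common form
\begin{equation}\label{eq:nys}
T=(S^TA'S)^{-1/2}S^T\xi ,
\end{equation}
which is the embedding attached to a Nystr\"om approximation with sketching matrix $S$ \citep{GM}. Replacing $S$ by $SQ$, with $Q$ invertible, multiplies $T$ by the orthogonal matrix $(Q^TS^TA'SQ)^{-1/2}Q^T(S^TA'S)^{1/2}$. So only the column space of $S$ matters.

Least squares takes $A'=A$ and $S=U_A$. In a symmetric matrix the walk $i\to j\to i$ uses one edge twice, so the square of the noise has a non-zero mean. This mean tilts the column space of $U_A$, as described by \citet{LWW}. The matrix $A^\circ$ has no such walk, because each edge of the graph enters it at most once. The cyclic extension takes its sketch from $A^\circ$ and normalizes it with $A'=3A^{\rm in}$, whose edges have not yet been used.

\subsection{Estimation of feature map}

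Our bounds are built from three quantities. For $0<\delta\le\lambda$ put
\begin{equation}\label{eq:eps}
\eps_1=\sqrt{\frac{d+t}{N\lambda}},\qquad
\eps_2=\frac1\delta\sqrt{\frac{\lambda t}{n}},\qquad
\eps_3=\frac1{N\lambda\delta}.
\end{equation}
The first reflects the edges of the new vertex, the second the sampling of the latent positions, and the third the bias just described.

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0$ and $C$ such that the following holds for every model in \S\ref{sec:frame}, with $\lambda=\lambda_d$ and $\delta=\delta_d$. Consider the conditions
\begin{equation}\label{eq:cond}
N\lambda\ge C_0(\lambda^{-1}+L),\qquad n\delta^2\ge C_0\lambda L .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{eq:cond} holds and $N\lambda\delta\ge C_0$, then $\err(T_n)\le C(\eps_1+\eps_2+\eps_3)$.
\item[(b)] If \eqref{eq:cond} holds, then $\err(T_n^\circ)\le C(\eps_1+\eps_2)$.
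\item[(c)] If, in place of \eqref{eq:cond}, we have $N\lambda^2\ge C_0/\eta$ and $n\delta^2\ge C_0/\eta$, then
\[
\err(T_n^\circ)\le\frac{C}{\sqrt\eta}\left(\sqrt{\frac d{N\lambda}}+\frac1\delta\sqrt{\frac\lambda n}\right).
\]
\end{itemize}
\end{theorem}

The proof of \eqref{eq:old} assumes $N\delta_d^2\gtrsim L$. Under that assumption, part (a) removes the factor $\sqrt d$, the $\log n$ and two powers of the gap.

\begin{corollary}\label{cor:old}
If $N\delta_d^2\ge2C_0L$, then $\err(T_n)\le C\delta_d^{-1}\sqrt{\log(1/\eta)/N}$.
\end{corollary}
\begin{proof}
Since $\delta_d\le\lambda_d\le1/d$ and $N\le n$, the conditions of part (a) hold, and each $\eps_i$ is at most $\delta_d^{-1}\sqrt{2t/N}$.
\end{proof}

For a random dot product graph of rank $d$ we have $\delta_d=\lambda_d$, and $\Phi_d(x)=x$ up to rotation. Then $\eps_2\le\eps_1$, and the first condition in \eqref{eq:cond} implies the other conditions in (a) and (b).

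\begin{corollary}
Let $\kappa$ be the inner product on $\R^d$, and let $\lambda>0$ be the smallest eigenvalue of $\E X_1X_1^T$. If $N\lambda\ge C_0(\lambda^{-1}+L)$, then $\err(T_n^\circ)\le C\eps_1$ and $\err(T_n)\le C(\eps_1+1/(N\lambda^2))$.
\end{corollary}

None of the three terms can be improved in the worst case. Let $\mathcal P(d,\lambda,\delta)$ be the class of triples $(\mathcal X,F,\kappa)$ with $\lambda\le\lambda_d\le2\lambda$ and $\delta_d\ge\delta$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $d\lambda\le1/20$ and $0<\delta\le\lambda/2$.
\begin{itemize}
\item[(a)] For all $n$ and $\rho$, every extension $T$ satisfies
\[
\sup_{\mathcal P(d,\lambda,\delta)}\err(T)\ge c\min\{1,\eps_1+\eps_2\}.
\]
\item[(b)] If \eqref{eq:cond} holds and $N\lambda\delta\ge C_0$, where $C_0$ is a sufficiently large absolute constant, then
\[
\sup_{\mathcal P(d,\lambda,\delta)}\err(T_n)\ge c(\eps_1+\eps_2+\eps_3).
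\]
\end{itemize}
\end{theorem}

If $(\lambda,\delta)$ satisfies the conditions of a part of Theorem~\ref{thm:upper} with $2C_0$ in place of $C_0$, then that part applies to every member of $\mathcal P(d,\lambda,\delta)$. In the respective ranges, therefore, the worst-case error of $T_n$ has order $\eps_1+\eps_2+\eps_3$, the minimax error has order $\eps_1+\eps_2$, and $T_n^\circ$ attains it. These orders are exact in all of $n,\rho,d,\lambda,\delta$ and $\eta$. For fixed $\eta$, Theorem~\ref{thm:upper}(c) carries the minimax statement down to bounded average degree.

\section{Examples}\label{sec:ex}

We keep $\eta$ fixed. In the first example $d\ge2$ and $\lambda\le1/(20d)$ are also fixed, $N=n^{1/4}$, and $\delta=n^{-\alpha}$ with $\alpha>0$. The bound \eqref{eq:old} tends to zero only for $\alpha<1/24$, and a condition $\delta\gtrsim N^{-1/2}$ allows only $\alpha\le1/8$. By our results, $T_n$ is uniformly consistent over $\mathcal P(d,\lambda,\delta)$ if and only if $\alpha<1/4$. For the ``only if'' part, apply Theorem~\ref{thm:lower}(b) to the subclass with gap at least $C_0/(N\lambda)$. The cyclic extension is uniformly consistent for all $\alpha<1/2$, and for $\alpha\ge1/2$ no extension is.

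In the second example the dimension grows. Suppose that $\lambda_d\asymp d^{-a}$ and $\delta_d\asymp d^{-a-1}$ with $a>1$, and that $N\ge\log^2n$. If $d^{2a}=o(N)$ and $d^{a+2}\log n=o(n)$, then
\[
\err(T_n^\circ)=O\Bigl(\sqrt{d^{a+1}/N}+\sqrt{d^{a+2}/n}\Bigr)=o(1).
\]
If also $d^{2a+1}=o(N)$, then $T_n$ is consistent too. The uniform in-sample bound of \citet[Remark 5]{TC} needs $d^{2a+2}=o(N)$, a condition that they conjectured to be hard to improve. It is not needed out of sample.

In the last example $d$ and $\lambda_d$ are fixed and $N\ge C_0/(\eta\lambda_d^2)$ is a constant. Theorem~\ref{thm:upper}(c) gives $\err(T_n^\circ)=O(N^{-1/2})$ for every gap $\delta_d\ge\sqrt{N/n}$. The proof of Theorem~\ref{thm:lower}(a) shows that, in the worst case, knowing $\kappa$, $F$ and all in-sample positions would not improve this order.

\section{Conclusions}\label{sec:conc}

Sparsity and a small spectral gap make separate contributions to the minimax error: $\eps_1$ does not involve the gap, and $\eps_2$ does not involve the sparsity. For least squares the two interact through $\eps_3$. A cyclic orientation removes this interaction without raising the cost of inserting a vertex.

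Several questions remain. Our upper bounds require $N\lambda_d^2$ to exceed a constant, which we have not optimized. When $\lambda_d$ is small, they also leave a window of gaps above the impossibility threshold $\sqrt{\lambda_d/n}$; under the first condition in \eqref{eq:cond}, its width is a factor of order at most $\sqrt L$. At bounded degree our dependence on $\eta$ is polynomial. Finally, splitting the graph costs constant factors, so $T_n$ may well be preferable when $\eps_3$ is negligible. It would be useful to have an extension that is optimal in the constant as well as the rate.

\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:upper}}

We first put both extensions in one form. A deterministic lemma then reduces their analysis to a single random operator $\Delta(z)$ on the feature space. We bound $\Delta(z)$ in two ways. Revealing one vertex at a time gives parts (a) and (b), and Cramer's rule gives part (c). The constants $C$ and $c$ never depend on $C_0$, which is chosen last. We write $\beta=1/(N\lambda^2)$.

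For $T_n^\circ$ put $q=3$. We may assume that $3$ divides $n$, since dropping two vertices affects only constants. For $T_n$ put $q=1$, $I_1=[n]$ and $A^\circ=A^{\rm in}=A$. Let $\mathcal H=(\ell_2)^q$, complexified when necessary, with elements $u=(u^{(1)},\dots,u^{(q)})$. Define $M\colon\mathcal H\to\R^n$, the cyclic shift $\Pi$, and a vector $\phi$ by
\[
(Mu)_i=\sqrt{q/n}\,\langle\Phi(X_i),u^{(\ell)}\rangle\ \ (i\in I_\ell),\qquad
(\Pi u)^{(\ell)}=u^{(\ell+1)},\qquad
\phi=q^{-1/2}(\Phi(x),\dots,\Phi(x)).
\]
Let $J\colon\R^d\to\mathcal H$ be the isometry $Jv=q^{-1/2}(v,\dots,v)$, with $v$ padded by zeros. Then $\Pi J=J$, $J^T\phi=\Phi_d(x)$, and the conditional mean of $\xi$ is $\rho\sqrt n\,M\phi$. Set
\[
B=qA^\circ/N,\qquad B_0=qA^{\rm in}/N,\qquad H=B-M\Pi M^T .
\]
Given the latent positions, the off-diagonal entries of $H$ are centered, are bounded by $3/N$, and have variance at most $9/(nN)$. For $q=3$ they are independent and $H_{ii}=0$. For $q=1$ they are independent up to symmetry and $|H_{ii}|\le1/n$.

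Let $\Sigma=\E M^TM=I_q\otimes\operatorname{diag}(\lambda_j)$. We whiten by $D=(\Sigma+\lambda I)^{1/2}$, as is customary in kernel regression \citep{CDV}; see \citet{JW} for related relative bounds on eigenspaces. Put $V=MD^{-1}$ and $f_i=V^Te_i$. The $f_i$ are independent, and
\begin{equation}\label{eq:f}
\|f_i\|^2\le\frac3{n\lambda},\qquad \E f_if_i^T\preceq\frac3nI,\qquad
\E V^TV=\Sigma D^{-2}\preceq I,\qquad \|V\|_F^2\le\frac3\lambda .
\end{equation}
For $z$ in $\Z=\{|z|\ge\lambda/2\}\cup\{\infty\}$ define
\[
G(z)=(I-H/z)^{-1},\qquad \Delta(z)=V^TG(z)V-\Sigma D^{-2}.
\]
Unmarked suprema in this appendix are over $\Z$.

Let $\tau=\lambda-\delta/2$. The symbol $\oint$ means $(2\pi\mathrm i)^{-1}$ times the integral down the line $z=\tau+\mathrm iy$. All our integrands are $O(|z|^{-2})$, so the contour may be closed to the right. On the line put $R=(z-\Pi\Sigma)^{-1}$ and $K=DR$.

The operators $\Pi,D,R,K$ are diagonal in a common orthonormal basis, and $\Pi\Sigma$ has eigenvalues $\omega\lambda_j$ with $\omega^q=1$. Its spectral projector for $\{\operatorname{Re}z>\tau\}$ is $JJ^T$. Checking the cases $\omega=1,\ j\le d$, then $\omega=1,\ j>d$, then $\omega\ne1$ gives
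\[
|\tau-\operatorname{Re}(\omega\lambda_j)|\ge\frac{\delta}{4\lambda}(\lambda_j+\lambda),\qquad
|z-\omega\lambda_j|\ge\frac{\delta+|y|}6 .
\]
(For $\omega\ne1$ the second bound follows from $|z-\omega\lambda_j|\ge|z|/2$.) As $\int(s^2+y^2)^{-1}dy=\pi/|s|$, the first bound yields
\begin{equation}\label{eq:K}
\|DK\|\le\frac{4\lambda}\delta,\qquad
\int\|Ku\|^2dy=\int\|K^*u\|^2dy\le\frac{4\pi\lambda}\delta\|u\|^2 .
\end{equation}
The second, with $\lambda_j+\lambda\le|z-\omega\lambda_j|+3|z|$, yields $\|DK\|\le C|z|/(\delta+|y|)$ and $\|K\|^2\le\|DK\|\|R\|\le C|z|/(\delta+|y|)^2$. Therefore
\begin{equation}\label{eq:K2}
\int\frac{\|DK\|\,\|K\|}{|z|}\,dy\le C\int\frac{\sqrt{\lambda+|y|}}{(\delta+|y|)^2}\,dy\le\frac{C\sqrt\lambda}\delta .
\end{equation}

\begin{lemma}\label{lem:det}
Suppose that $H$ has no eigenvalue in $\Z$ and that $\vartheta:=(\lambda/\delta)\sup\|\Delta\|\le1/40$. Then exactly $d$ eigenvalues of $B$ have real part greater than $\tau$, and none has real part $\tau$. Put
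\[
\Gamma=\oint z^{-1}(z-B)^{-1},\qquad S=\Gamma MJ,\qquad
\Theta=\sum_{k\ge0}\Delta(\Pi DK\Delta)^k,\qquad E=\oint K\Theta K .
\]
\begin{itemize}
\item[(i)] We have $M^T\Gamma M=JJ^T+E$ and $\|E\|\le1/10$. The columns of $S$ are a real basis of the invariant subspace of those $d$ eigenvalues.
\item[(ii)] For $u\in\mathcal H$, $\ \|Eu\|^2\le\frac{2\lambda}\delta\int\|\Delta Ku\|^2dy\ $ and $\ \|E^*u\|^2\le\frac{2\lambda}\delta\int\|\Delta^*K^*u\|^2dy$.
\item[(iii)] If $\|\cdot\|_\sharp$ is any one of $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\row}$, then
\[
\|S\|_\sharp\le\frac C{\sqrt\lambda}\Bigl(\sup\|GVJ\|_\sharp+\frac\lambda\delta\,\sup\|\Delta J\|\,\sup\|GV\|_\sharp\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:K}, the series for $\Theta$ converges on the line, and
\begin{equation}\label{eq:Theta}
\|\Theta u\|\le2\|\Delta u\|,\qquad \|\Theta^*u\|\le2\|\Delta^*u\|,\qquad
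\|(\Theta-\Delta)u\|\le8\vartheta\|\Delta u\| .
\end{equation}
Let $\Psi(z)=\Pi M^TG(z)M=\Pi\Sigma+\Pi D\Delta D$. A Neumann expansion shows that $z-\Psi$ is invertible on the line. Then so is $(z-B)G=z-M\Pi M^TG$, because reversing a product of two operators preserves its non-zero spectrum. Since $(z-B)GM=M(z-\Psi)$, we have
\begin{equation}\label{eq:res}
(z-\Psi)^{-1}=R+\Pi K\Theta K,\qquad (z-B)^{-1}M=GM(z-\Psi)^{-1}.
\end{equation}

Replacing $H$ by $sH$, $0\le s\le1$, replaces $\Delta(z)$ by $\Delta(z/s)$. So no eigenvalue crosses the line as $s$ decreases to $0$. At $s=0$ the non-zero eigenvalues, with multiplicity, are those of the compact operator $\Psi(\infty)$. Shrinking $\Delta(\infty)$ to $0$ deforms this operator to $\Pi\Sigma$, again with no crossing. This proves the eigenvalue count. The matrix $\Gamma$ is real, and its range is the invariant subspace in question.

By \eqref{eq:res},
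\[
\Pi M^T\Gamma M=\oint z^{-1}\Psi(z-\Psi)^{-1}=\oint\bigl[(z-\Psi)^{-1}-z^{-1}\bigr]=JJ^T+\Pi E .
\]
Multiplying by $\Pi^{-1}$ gives the identity in (i). For a unit vector $w$, the Cauchy--Schwarz inequality, \eqref{eq:K} and \eqref{eq:Theta} give
\[
|w^*Eu|^2\le\frac1{4\pi^2}\int\|K^*w\|^2dy\int\|\Theta Ku\|^2dy\le\frac{4\lambda}{\pi\delta}\int\|\Delta Ku\|^2dy .
\]
The adjoint is handled in the same way, which proves (ii). Using \eqref{eq:K} once more gives $\|E\|\le4\vartheta\le1/10$. Thus $M^TS=J+EJ$ has rank $d$, and (i) follows.

For (iii), let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Insert \eqref{eq:res} in the definition of $S$, and expand $G=\sum_kz^{-k}H^k$ in the term containing $R$. This gives
\[
S=\sum_{k\ge0}H^kVJ(\Lambda+\lambda I)^{1/2}\Lambda^{-k-1}+\oint z^{-1}GV\,\Pi DK\,\Theta KJ .
\]
Cauchy's estimate $\|H^kVJ\|_\sharp\le(\lambda/2)^k\sup\|GVJ\|_\sharp$ bounds the series. The range of $J$ is invariant under $K$, so $\|\Theta KJ\|\le2\|\Delta J\|\|K\|$, and \eqref{eq:K2} bounds the integral.
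\end{proof}

We next record two known inequalities. The first follows from Talagrand's inequality \citep[Theorem 12.5]{BLM}. The second is from \citet[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation in the non-symmetric case.

\begin{proposition}\label{prop:known}
Let $s>0$.
\begin{itemize}
\item[(i)] Let $Y_j$ be finitely many independent centered vectors in a separable Hilbert space. Suppose that $\|Y_j\|\le b$, $\sum_j\E\|Y_j\|^2\le\sigma^2$, and $\sum_j\E|u^*Y_j|^2\le\sigma_0^2$ for all unit $u$. Then $\|\sum_jY_j\|\le C(\sigma+\sigma_0\sqrt s+bs)$ with probability at least $1-e^{-s}$.
\item[(ii)] Let $Y$ be an $n\times n$ matrix with centered entries, either independent or independent up to symmetry. Suppose that they are bounded by $b$ and have variance at most $\sigma^2/n$. Then $\|Y\|\le C(\sigma+b\sqrt s)$ with probability at least $1-2ne^{-s}$.
\end{itemize}
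\end{proposition}

We also need a variant of the matrix Freedman inequalities of \citet{Tropp} and \citet{Minsker}.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_n$ be martingale differences whose values are Hilbert--Schmidt operators between separable Hilbert spaces, and let $\E_{k-1}$ denote expectation given the past. Suppose that, for some $r\ge1$,
\[
\|Y_k\|\le b,\qquad \|\E_{k-1}Y_kY_k^*\|\vee\|\E_{k-1}Y_k^*Y_k\|\le\sigma^2/n,\qquad \E_{k-1}\|Y_k\|_F^2\le r\sigma^2/n .
\]
Then $\Pr[\|\sum_kY_k\|>2\sigma\sqrt s+2bs]\le2re^{-s}$ for all $s>0$.
\end{lemma}

\begin{proof}
Compressing to finite-dimensional subspaces and taking a limit, we may assume that the $Y_k$ are matrices. Let $\hat Y=\bigl(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\bigr)$ and $0<\theta\le1/b$. The spectrum of $\hat Y$ is symmetric, so
\[
\varphi(Y):=r+\tfrac12\tr(e^{\theta\hat Y}-I)=r+\tfrac12\tr(\cosh\theta\hat Y-I)\ge\cosh(\theta\|Y\|).
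\]
Let $Y=\sum_{j<k}Y_j$. The Golden--Thompson inequality and $e^{\theta\hat Y_k}\preceq I+\theta\hat Y_k+\theta^2\hat Y_k^2$ give
\[
\E_{k-1}\varphi(Y+Y_k)\le\varphi(Y)+\tfrac{\theta^2}2\tr\bigl(e^{\theta\hat Y}\E_{k-1}\hat Y_k^2\bigr).
\]
The matrix $\E_{k-1}\hat Y_k^2$ is block diagonal, while $\sinh\theta\hat Y$ has zero diagonal blocks. Hence $e^{\theta\hat Y}$ may be replaced in the trace by $(\cosh\theta\hat Y-I)+I$, and the right side is at most $(1+\theta^2\sigma^2/n)\varphi(Y)$. It follows that $\E\cosh(\theta\|\sum_kY_k\|)\le re^{\theta^2\sigma^2}$. Now apply Markov's inequality with $\theta=\min\{\sqrt s/\sigma,1/b\}$.
\end{proof}

The difference between the two extensions appears in the next lemma. Put $\beta_1=\beta$ and $\beta_3=0$.

\begin{lemma}\label{lem:log}
Assume \eqref{eq:cond}. There is an event $\Omega$, determined by $H$ and the latent positions, with $\Pr[\Omega]\ge1-\eta/10$, on which $\|H\|\le C/\sqrt N\le\lambda/8$, $\|V\|\le2$, and
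\[
\sup\|GV\|_{\row}\le\frac C{\sqrt{n\lambda}},\qquad
\sup\|\Delta\|\le C\Bigl(\sqrt{\frac L{n\lambda}}+\beta_q\Bigr).
\]
Moreover, for each fixed $z\in\Z$, each fixed unit vector $u$ and $2\le p\le n\lambda$,
\begin{equation}\label{eq:Lp}
\|\one_\Omega\Delta(z)u\|_{L^p}+\|\one_\Omega\Delta(z)^*u\|_{L^p}\le C\Bigl(\sqrt{\frac p{n\lambda}}+\beta_q\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We use the tail inequalities with $s=20L$. Note that $n\ge C_0$, $N\ge L$ and $1/\lambda\le n$.

\emph{Step 1: norms.} Proposition~\ref{prop:known}(ii) gives $\|H\|\le C_1/\sqrt N\le\lambda/8$ with $C_1$ absolute. By \eqref{eq:f}, Lemma~\ref{lem:mart} applies to $\Delta(\infty)=\sum_i(f_if_i^T-\E f_if_i^T)$ with $b=\sigma^2=C/(n\lambda)$ and $r=1/\lambda$. It gives $\|\Delta(\infty)\|\le C\sqrt{L/(n\lambda)}\le1$, and so $\|V\|\le2$.

\emph{Step 2: rows.} We use a leave-one-out argument, in the spirit of \citet{AFWZ}. For $U\subset[n]$ let $G_U$ be $(I-H_{UU}/z)^{-1}$, padded with zeros to size $n\times n$. Let $i\in U$, $U'=U\setminus\{i\}$, $\mathbf c=He_i$ and $\mathbf r=H^Te_i$. The Schur complement formula reads
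\begin{equation}\label{eq:schur}
\begin{aligned}
G_U&=G_{U'}+g\,(e_i+G_{U'}\mathbf c/z)(e_i+G_{U'}^T\mathbf r/z)^T,\\
g&=(G_U)_{ii}=\bigl(1-H_{ii}/z-\mathbf r^TG_{U'}\mathbf c/z^2\bigr)^{-1}.
\end{aligned}
\end{equation}
On the event of Step 1, the $U\times U$ block of $G_U$ is within $1/3$ of the identity. Thus $2/3\le|g|\le4/3$. For $j\in U'$, \eqref{eq:schur} gives $e_j^TG_{U'}=e_j^TG_U-g^{-1}(G_U)_{ji}e_i^TG_U$, whence $\|G_{U'}V\|_{\row}\le\frac32\|G_UV\|_{\row}$. It also gives
\[
e_i^TG_UV=g\Bigl(f_i^T+z^{-1}\sum_{j\in U'}H_{ij}\,e_j^TG_{U'}V\Bigr).
\]
Given the latent positions and $H_{U'U'}$, the summands are independent and centered. By Proposition~\ref{prop:known}(i) and \eqref{eq:f}, on the event of Step 1 and outside an event of probability $e^{-20L}$,
\[
\|e_i^TG_UV\|\le\frac C{\sqrt{n\lambda}}+C\sqrt{\frac{\lambda^{-1}+L}{nN\lambda^2}}+\frac{CL}{N\lambda}\|G_UV\|_{\row}.
\]
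Take a union bound over $U=[k]$, over $i\le k\le n$, over $n$ equally spaced points of the circle $|z|=\lambda/2$, and over $H$ and $H^T$. Write $G_k=G_{[k]}$. Maximizing over $i$ and absorbing the last term by \eqref{eq:cond}, we get
\begin{equation}\label{eq:rows}
\|G_kV\|_{\row}+\|G_k^TV\|_{\row}\le C/\sqrt{n\lambda}\qquad(k\le n)
\end{equation}
at these points. Moving $z$ along the circle to the nearest of them changes $G_k$ by $O(1/n)$ in norm. By the maximum principle in $1/z$, \eqref{eq:rows} then holds on all of $\Z$. Let $\Omega_0$ be the event that the conclusions of Steps 1 and 2 hold. We have $\Pr[\Omega_0^c]\le\eta n^{-5}$.

\emph{Step 3: a martingale.} Fix $z\in\Z$. Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$ and $H_{[k][k]}$. Summing \eqref{eq:schur} with $U=[k]$ and $i=k$ gives
\[
V^TGV=\sum_{k=1}^ng_ka_kb_k^T,\qquad
a_k=f_k+V^TG_{k-1}\mathbf c_k/z,\qquad b_k=f_k+V^TG_{k-1}^T\mathbf r_k/z ,
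\]
and the $k$-th term is $\mathcal F_k$-measurable. Let $\mathcal E_k\in\mathcal F_k$ be the event that $\|H_{[k][k]}\|\le C_1/\sqrt N$ and that the first $k$ rows of $V$ form an operator of norm at most $2$. Let $\chi_k$ be the indicator that $\mathcal E_k$ holds and $\|a_k\|\vee\|b_k\|\le C_2/\sqrt{n\lambda}$. The $k$-th rows of $G_k^TV$ and $G_kV$ are $g_ka_k^T$ and $g_kb_k^T$. So, for a suitable absolute $C_2$, every $\chi_k$ equals $1$ on $\Omega_0$.

Put $Z_k=\chi_kg_ka_kb_k^T$ and $Y_k=Z_k-\E_{k-1}Z_k$. Both vanish off $\mathcal E_{k-1}$, so we work on that event. Given $\mathcal F_{k-1}$ and $X_k$, the vectors $a_k-f_k$ and $b_k-f_k$ are centered, with covariance operators at most $(C\beta/n)I$. With \eqref{eq:f} this gives
\begin{equation}\label{eq:ab}
\E_{k-1}a_ka_k^*\preceq(C/n)I,\qquad \E_{k-1}b_kb_k^*\preceq(C/n)I .
\end{equation}
Hence $\|Z_k\|_F\le C/(n\lambda)$, and both $\E_{k-1}Z_kZ_k^*$ and $\E_{k-1}Z_k^*Z_k$ have norm at most $C/(n^2\lambda)$. Lemma~\ref{lem:mart} therefore applies, with $b=\sigma^2=C/(n\lambda)$, to $Y_k$ with $r=1/\lambda$, and to $Y_ku$ and $Y_k^*u$ with $r=1$. It shows that
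\begin{equation}\label{eq:Y}
\Bigl\|\sum_kY_k\Bigr\|\le C\sqrt{\frac L{n\lambda}},\qquad
\Bigl\|\sum_kY_ku\Bigr\|_{L^p}+\Bigl\|\sum_kY_k^*u\Bigr\|_{L^p}\le C\sqrt{\frac p{n\lambda}},
\end{equation}
where the first bound fails with probability at most $2ne^{-20L}$.

\emph{Step 4: the drift.} On $\mathcal E_{k-1}$,
\begin{align*}
\E_{k-1}Z_k-\E f_kf_k^T={}&\E_{k-1}\bigl[(a_k-f_k)(b_k-f_k)^T\bigr]+\E_{k-1}\bigl[\chi_k(g_k-1)a_kb_k^T\bigr]\\
&-\E_{k-1}\bigl[(1-\chi_k)a_kb_k^T\bigr].
\end{align*}
Suppose $q=1$. The first term has norm at most $C\beta/n$, by Cauchy--Schwarz. So does the second, by \eqref{eq:ab}, because \eqref{eq:schur} gives $\chi_k|g_k-1|\le C/(n\lambda)+C\beta\le C\beta$.

Suppose $q=3$, and let $\E'$ be expectation given $\mathcal F_{k-1}$ and $X_k$. The first $k-1$ coordinates of $\mathbf r_k$ and of $\mathbf c_k$ involve disjoint sets of edges, so they are independent under $\E'$. The first term therefore vanishes. Also
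\[
\E'\chi_k|g_k-1|^2\le C\lambda^{-4}\E'|\mathbf r_k^TG_{k-1}\mathbf c_k|^2\le\frac{C\|G_{k-1}\|_F^2}{(nN\lambda^2)^2}\le\frac Cn .
\]
For unit vectors $w,w'$, Cauchy--Schwarz and independence now give
\[
\E'\bigl[\chi_k|g_k-1|\,|w^Ta_k|\,|b_k^Tw'|\bigr]\le Cn^{-1/2}\bigl(\E'|w^Ta_k|^2\bigr)^{1/2}\bigl(\E'|b_k^Tw'|^2\bigr)^{1/2}.
\]
Averaging over $X_k$ and using \eqref{eq:ab}, we find that the second term has norm at most $Cn^{-3/2}$.

In both cases $\|a_k\|\vee\|b_k\|\le C\sqrt n$ on $\mathcal E_{k-1}$. So the third term has norm at most $Cn\Pr[\Omega_0^c\mid\mathcal F_{k-1}]$. Let $\Omega_1$ be the part of $\Omega_0$ on which all these conditional probabilities are at most $n^{-3}$. It does not depend on $z$, and Doob's inequality gives $\Pr[\Omega_1^c]\le2\eta n^{-2}$. Summing over $k$, we obtain on $\Omega_1$
\[
\Bigl\|\Delta(z)-\sum_kY_k\Bigr\|\le C(\beta_q+n^{-1/2}).
\]
Finally let $\Omega$ be the part of $\Omega_1$ on which the first bound in \eqref{eq:Y} holds at the $n$ points of Step 2. The bound on $\|\Delta\|$ extends from these points to $\Z$ as before. The second bound in \eqref{eq:Y} gives \eqref{eq:Lp}.
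\end{proof}

At bounded degree $\|H\|$ is no longer small, and a different argument is needed. \citet{BCG} controlled a spectral radius through the orthogonality of the monomials in a characteristic polynomial. We apply their idea to the adjugate as well.

\begin{lemma}\label{lem:sparse}
Let $q=3$ and $\beta\le1/288$, and condition on the latent positions. There is an event $\Omega'$, determined by $H$, with probability at least $1-C\beta$, on which $H$ has no eigenvalue in $\Z$. For any fixed Hilbert--Schmidt operators $U_1,U_2$ with values in $\mathbb C^n$,
\begin{equation}\label{eq:iso}
\E\,\one_{\Omega'}\sup\|U_1^T(G-I)U_2\|_F^2\le\frac{C\beta}n\|U_1\|_F^2\|U_2\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar H=4H/\lambda$, $w=\lambda/(4z)$ and $\gamma=144\beta\le1/2$. Then $G=(I-w\bar H)^{-1}$, and $\Z$ corresponds to $|w|\le1/2$. The entries of $\bar H$ are independent and centered, with variance at most $\gamma/n$. For a set $\pi$ of arcs $(i,j)$ let $\bar H_\pi=\prod_{(i,j)\in\pi}\bar H_{ij}$. Distinct sets give orthogonal random variables, and $\E\bar H_\pi^2\le(\gamma/n)^{|\pi|}$. We will also use the fact that a polynomial with coefficients $P_k$ in a Hilbert space satisfies
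\begin{equation}\label{eq:poly}
\sup_{|w|\le1/2}\Bigl\|\sum_kP_kw^k\Bigr\|^2\le\frac43\sum_k\|P_k\|^2 .
\end{equation}

The determinant $h(w)=\det(I-w\bar H)$ is the sum of $\pm w^{|\pi|}\bar H_\pi$ over all families $\pi$ of vertex-disjoint directed cycles. At most $\binom nkk!\le n^k$ families have $k$ arcs. By \eqref{eq:poly}, $\E\sup|h-1|^2\le\frac43\sum_{k\ge1}\gamma^k\le C\beta$. Take $\Omega'=\{\sup|h-1|\le1/2\}$.

Let $Q(w)=\operatorname{adj}(I-w\bar H)-h(w)I=\sum_{k\ge1}Q_kw^k$, so that $G-I=Q/h$. Each entry of $Q_k$ is a sum of terms $\pm\bar H_\pi$ over distinct sets $\pi$ of $k$ arcs.
\begin{itemize}
\item In entry $(i,j)$ with $i\ne j$, the set $\pi$ is a path from $i$ to $j$ together with cycles, all vertex-disjoint. There are at most $\binom{n-2}{k-1}k!$ such sets, and each determines $(i,j)$.
\item In entry $(i,i)$, the set $\pi$ is a family of disjoint cycles that covers $i$. There are at most $\binom{n-1}{k-1}k!$ such sets, and each occurs in $k$ diagonal entries.
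\end{itemize}
So each entry has at most $kn^{k-1}$ terms, and each $\pi$ occurs in at most $k$ entries. Orthogonality and Cauchy--Schwarz give, for fixed vectors $u,v$,
\[
\E|u^TQ_kv|^2\le k\sum_{i,j}|u_i|^2|v_j|^2\,kn^{k-1}(\gamma/n)^k=\frac{k^2\gamma^k}n\|u\|^2\|v\|^2 .
\]
Sum over the columns $u$ of $U_1$ and $v$ of $U_2$, and over $k$. Then use \eqref{eq:poly} and the bound $|h|\ge1/2$ on $\Omega'$.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Whenever Lemma~\ref{lem:det} applies, we may use its matrix $S$ in \eqref{eq:nys}, at the price of an orthogonal matrix $W$ that does not depend on $x$ or $\xi$. Put
\[
v=\Phi_d(x),\qquad \Xi=S^TB_0S,\qquad \zeta=S^T\bigl(\xi/(\rho\sqrt n)-M\phi\bigr).
\]
Provided that $\Xi$ is positive definite, Lemma~\ref{lem:det}(i) gives
\begin{equation}\label{eq:T}
\rho^{-1/2}WT(x)=\Xi^{-1/2}(S^TM\phi+\zeta)=\Xi^{-1/2}(v+J^TE^T\phi+\zeta).
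\end{equation}
For $q=1$ the matrix $\Gamma$ is symmetric and $\Gamma B\Gamma=\Gamma$. Hence $\Xi=I+J^TEJ$, and we set $\Upsilon=0$. For $q=3$,
\[
\Xi=(J+EJ)^T(J+EJ)+\Upsilon,\qquad \Upsilon=S^T(B_0-MM^T)S .
\]
If $\|\Upsilon\|\le1/4$, then $\|\Xi-I\|\le1/2$ in both cases. Since $\Xi^{-1/2}-I=-(\Xi^{1/2}+\Xi)^{-1}(\Xi-I)$, we then have
\begin{equation}\label{eq:decomp}
\|\rho^{-1/2}WT(x)-v\|\le C\bigl(\|E^T\phi\|+\|EJv\|+\|E^TJv\|+\|\zeta\|+\|\Upsilon\|\bigr).
\end{equation}
The vectors $\phi$ and $Jv$ are deterministic and have norm at most $1$.

To bound $\zeta$ and $\Upsilon$ we always condition on $A^\circ$ and the latent positions, which fixes $S$. Then $\zeta$ is a sum of independent centered vectors. For $q=3$, the entries of $B_0-MM^T$ above the diagonal are independent and centered, are bounded by $3/N$, and have variance at most $9/(nN)$. Its diagonal entries are bounded by $3/n$.

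\emph{Parts (a) and (b).} On the event $\Omega$ of Lemma~\ref{lem:log}, the hypotheses give $\vartheta\le C/\sqrt{C_0}\le1/40$. Lemma~\ref{lem:det}(iii) yields
\[
\|S\|\le C/\sqrt\lambda,\qquad \|S\|_F\le\sqrt d\,\|S\|,\qquad \|S\|_{\row}\le C/(\lambda\sqrt n).
\]
Let $u$ be fixed, with $\|u\|\le1$. Combine Lemma~\ref{lem:det}(ii), Minkowski's integral inequality, \eqref{eq:Lp} with $p=t$, and \eqref{eq:K}:
\[
\|\one_\Omega Eu\|_{L^t}^2\le\frac{2\lambda}\delta\int\|\one_\Omega\Delta Ku\|_{L^t}^2\,dy
\le C\Bigl(\eps_2+\frac{\lambda\beta_q}\delta\Bigr)^2 .
\]
The same holds for $E^T=E^*$. Here $\lambda\beta_1/\delta=\eps_3$ and $\beta_3=0$. By Markov's inequality, a random variable exceeds $e^3$ times its $L^t$ norm with probability at most $\eta^3$. This bounds the first three terms of \eqref{eq:decomp}.

Next apply Proposition~\ref{prop:known}(i), with $s=2t$, to $\zeta$. Apply it also, in the Frobenius norm, to the part of $\Upsilon$ that comes from the off-diagonal entries. On $\Omega$, outside an event of probability $2\eta^2$,
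\begin{align*}
\|\zeta\|&\le C\frac{\|S\|_F+\|S\|\sqrt t}{\sqrt N}+\frac{Ct\|S\|_{\row}}{\rho\sqrt n}\le C(\eps_1+\eps_1^2),\\
\|\Upsilon\|&\le C\frac{\|S\|_F^2+\|S\|^2\sqrt t}{\sqrt{nN}}+\frac{Ct\|S\|_{\row}^2}N+\frac{3\|S\|^2}n\le C\eps_1^2 .
\end{align*}
As $d\le1/\lambda$, condition \eqref{eq:cond} gives $\eps_1^2\le1/C_0$. Thus $\|\Upsilon\|\le1/4$, and \eqref{eq:decomp} gives the stated bounds. The total failure probability is at most $\eta/10+3\eta^3+2\eta^2\le\eta$.

\emph{Part (c).} Write $\Delta=\Delta(\infty)+V^T(G-I)V$. By independence and \eqref{eq:f},
\[
\E\|\Delta(\infty)u\|^2\le\sum_i\E\|f_i\|^2|f_i^Tu|^2\le\frac3{n\lambda}\E\|Vu\|^2 .
\]
Together with \eqref{eq:iso} for $U_1=V$ and $U_2=Vu$, this gives
\begin{equation}\label{eq:L2}
\E\,\one_{\Omega'}\sup\|\Delta u\|^2\le\frac C{n\lambda}\E\|Vu\|^2\le\frac{C\|u\|^2}{n\lambda},
\end{equation}
and likewise for $\Delta^*$. Sum \eqref{eq:L2} over a basis of $\mathcal H$ and over the columns of $J$, and use \eqref{eq:iso} with $U_1=I$. We get
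\begin{align*}
\E\,\one_{\Omega'}\sup\|\Delta\|_F^2&\le\frac C{n\lambda^2},&
\E\,\one_{\Omega'}\sup\|\Delta J\|_F^2&\le\frac{Cd}{n\lambda},\\
\E\,\one_{\Omega'}\sup\|(G-I)V\|_F^2&\le\frac{C\beta}\lambda,&
\E\,\one_{\Omega'}\sup\|(G-I)VJ\|_F^2&\le C\beta d .
\end{align*}
By hypothesis, $\beta$ and $1/(n\delta^2)$ are at most $\eta/C_0$. Markov's inequality therefore gives an event $\Omega''\subset\Omega'$, of probability at least $1-\eta/2$, on which
\[
\vartheta\le\frac1{40},\qquad \frac\lambda\delta\sup\|\Delta J\|\le\sqrt{d\lambda},\qquad
\sup\|GV\|_F\le\frac3{\sqrt\lambda},\qquad \sup\|GVJ\|_F\le3\sqrt d .
\]
For the last bound we used $\|V\|^2\le1+\|\Delta(\infty)\|\le2$.

On $\Omega''$, Lemma~\ref{lem:det}(iii) gives $\|S\|_F^2\le Cd/\lambda$. The conditional second moments of $\|\zeta\|$ and $\|\Upsilon\|_F$ are then at most
\[
\frac{\|S\|_F^2}N\le\frac{Cd}{N\lambda}\qquad\text{and}\qquad\frac{C\|S\|_F^4}{nN}\le C\Bigl(\frac d{N\lambda}\Bigr)^2 .
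\]
By Lemma~\ref{lem:det}(ii), \eqref{eq:L2} and \eqref{eq:K}, each of the first three terms of \eqref{eq:decomp} has second moment at most $C\lambda/(n\delta^2)$ on $\Omega''$. Apply Markov's inequality at level $\eta/10$ to each of the five terms. Since $d/(N\lambda)\le\beta\le\eta/C_0$, we get $\|\Upsilon\|\le1/4$, and \eqref{eq:decomp} completes the proof.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:lower}}

One family of random dot product graphs gives all three terms. Let
\[
\mathcal X=\{he_1+y\in\R^{d+1}:\ 1/4\le h\le1/2,\ y\perp e_1,\ \|y\|\le1/4\},\qquad \kappa(x,x')=\langle x,x'\rangle ,
\]
so that $0\le\kappa\le5/16$. Let $\nu$ be uniform on the slice $h=1/2$, and let $\nu(h,u)$ be uniform on the two points $he_1\pm u/4$. Put $u_\pm=(e_d\pm e_{d+1})/\sqrt2$. For $0\le s\le\delta/\lambda$ define
\[
F_s=4(d+2)\lambda\,\nu+4\lambda(1+s)\,\nu(\tfrac12,u_+)+4\lambda(1-s)\,\nu(\tfrac14,u_-)+\sum_{j=2}^{d+1}p_j\,\nu(\tfrac12,e_j)+p_0\,\nu(\tfrac12,0).
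\]
Here $p_j=12\lambda$ for $2\le j<d$, $p_d=8\lambda$ and $p_{d+1}=8\lambda-16\delta$. The weights other than $p_0$ are non-negative and sum to at most $20d\lambda\le1$, and $p_0$ takes the remaining mass. The second moment matrix of $F_s$ is
\[
\operatorname{diag}(\lambda_1,\lambda,\dots,\lambda,\lambda-\delta)+\frac{\lambda s}4\bigl(e_de_{d+1}^T+e_{d+1}e_d^T\bigr),\qquad \lambda_1=\int x_1^2\,dF_s\ge\frac1{16}>2\lambda .
\]
Its eigenvalues are the non-zero eigenvalues of the integral operator, and $\Phi(x)$ lists the coordinates of $x$ in its eigenbasis. As $\lambda s\le\delta$, every $F_s$ gives a member of $\mathcal P(d,\lambda,\delta)$. Under $F_0$ we may take $\Phi(x)=x$.

We use two standard facts \citep[Chapter 2]{Tsy}. First, the two error probabilities of a test between laws at Kullback--Leibler divergence $\mathrm{KL}$ sum to at least $e^{-\mathrm{KL}}/2$. Since $\eta\le1/10$, they cannot both be at most $\eta$ when $\mathrm{KL}\le t/3$. Second, by Fano's inequality, a test among $m$ laws with pairwise divergences at most $\mathrm{KL}$ errs, under one of them, with probability at least $1-(\mathrm{KL}+\log2)/\log m$.

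\begin{proof}[Proof of part (a)]
For $\eps_1$, fix $F_0$ and let $x$ range over the ball of radius $1/4$ about $e_1/2$ in the directions $e_2,\dots,e_d$. These points lie in $\supp F_0$, the map $\Phi_d$ is an isometry on them, and $1/16\le\kappa(x,X_i)\le5/16$. The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. So the laws of $(A,X_1,\dots,X_n,\xi)$ for two such points $x,x'$ have divergence at most $24N\lambda\|x-x'\|^2$.

The vector $\rho^{-1/2}WT$ is a function of these data. If a set of points is separated by more than $2\err(T)$, choosing the nearest one is therefore a test with error probabilities at most $\eta$. Two points at distance $\min\{1/4,\sqrt{t/(72N\lambda)}\}$ give
\[
\err(T)\ge c\min\{1,\sqrt{t/(N\lambda)}\}.
\]
For $d\ge5$, let $r=\min\{1/4,c\sqrt{d/(N\lambda)}\}$. By a volume comparison, the concentric ball of radius $r$ contains $2^{d-1}$ points that are $r/2$-separated. For small $c$ their divergences are at most $\frac14\log2^{d-1}$, so every test errs with probability at least $1/2$ at one of them. Thus $\err(T)\ge r/4$. For $d\le4$ we have $d\le2t$. In all cases $\err(T)\ge c\min\{1,\eps_1\}$ under $F_0$.

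For $\eps_2$, take $x=e_1/2+u_+/4$ and $s=\min\{\delta/\lambda,\sqrt{t/(24n\lambda)}\}$. The chi-square divergence of $F_s$ from $F_0$ is at most $8\lambda s^2$. The conditional law of $(A,\xi)$ given the latent positions is the same in the two models. Hence the laws of $(A,\xi)$ have divergence at most $8n\lambda s^2\le t/3$.

Under $F_s$ the leading $d$-dimensional eigenspace is spanned by $e_1,\dots,e_{d-1}$ and $e_d\cos\theta+e_{d+1}\sin\theta$, where $\tan2\theta=\lambda s/(2\delta)\le1/2$. Thus
\[
\|\Phi_d(x)\|^2=\tfrac14+\tfrac1{32}(1+\sin2\theta),
\]
and the values of $\|\Phi_d(x)\|$ under $F_s$ and $F_0$ differ by at least $c\lambda s/\delta\ge c\min\{1,\eps_2\}$. In each model the statistic $\rho^{-1/2}\|T(x)\|$, which does not involve $W$, is within $\err(T)$ of $\|\Phi_d(x)\|$ with probability at least $1-\eta$. The two-point bound now gives $\err(T)\ge c\min\{1,\eps_2\}$ in one of the two models.
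\end{proof}

\begin{proof}[Proof of part (b)]
Condition \eqref{eq:cond} gives $\eps_1+\eps_2\le1$. By part (a), we may therefore assume that $\eps_1+\eps_2\le c_1\eps_3$ for an absolute constant $c_1$ of our choice. Take $F_0$ and $x=e_1/4+u_-/4$, and use the notation of Appendix A with $q=1$, so that $\phi=x$.

On $\Omega$ we have $S\Xi^{-1}S^T=\Gamma$, because $B$ is symmetric and $S$ spans its leading eigenspace. By Lemma~\ref{lem:det}(i), the noiseless part of \eqref{eq:T} satisfies
\begin{equation}\label{eq:norm}
\|\Xi^{-1/2}S^TM\phi\|^2=\|\Phi_d(x)\|^2+\phi^TE\phi,\qquad \phi^TE\phi=\oint(K\phi)^T\Theta K\phi .
\end{equation}
Let $\tilde H$ be the off-diagonal part of $H$, and let $\bar\Delta=\E V^T\tilde H^2V$. We compute the integral with $z^{-2}\bar\Delta$ in place of $\Theta$, and then bound the difference.

\emph{The main term.} Let $\mu=\int x_1\,dF_0$, and for $x'\in\mathcal X$ let
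\[
\sigma(x')=\int\kappa(x',\cdot)\bigl(1-\rho\kappa(x',\cdot)\bigr)dF_0=\mu x'_1-\rho\sum_j\lambda_j(x'_j)^2\ \ge0 .
\]
Given the latent positions, the mean of $\tilde H^2$ is diagonal. Averaging over them gives
\[
D\bar\Delta D=\frac{n-1}{nN}\,\Sigma',\qquad \Sigma'=\E\bigl[\sigma(X_1)X_1X_1^T\bigr].
\]
The symmetry $y\mapsto-y$ gives $\Sigma'_{1,d}=\Sigma'_{1,d+1}=0$. Every component of $F_0$, apart from the two involving $u_\pm$, is invariant under a sign change of coordinate $d$. Since $\mu\ge1/4$ and $\lambda_1\le\mu/2$, it follows that
\[
\Sigma'_{d,d+1}=\frac\lambda8\Bigl[\sigma\Bigl(\frac{e_1}2+\frac{u_+}4\Bigr)-\sigma\Bigl(\frac{e_1}4+\frac{u_-}4\Bigr)\Bigr]
=\frac\lambda8\Bigl(\frac\mu4-\frac{3\rho\lambda_1}{16}\Bigr)\ge\frac{5\lambda}{1024}.
\]
Only coordinates $1,d,d+1$ of $x$ are non-zero, and $x_dx_{d+1}=-1/32$. Taking residues at $\lambda_1$ and $\lambda$, we get
\begin{equation}\label{eq:main}
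\oint z^{-2}(K\phi)^T\bar\Delta K\phi=\frac{n-1}{nN}\Bigl(-\frac{2x_1^2\Sigma'_{11}}{\lambda_1^3}-\frac{2x_d^2\Sigma'_{dd}}{\lambda^3}+\frac{2x_dx_{d+1}\Sigma'_{d,d+1}}{\lambda^2\delta}\Bigr)\le-c_2\eps_3
\end{equation}
with $c_2>0$ absolute.

\emph{The remainder.} On $\Omega$, expanding $G$ gives, in operator norm,
\[
\Delta(z)=\Delta(\infty)+z^{-1}V^T\tilde HV+z^{-2}V^T\tilde H^2V+O\bigl(\beta^{3/2}+1/(n\lambda)\bigr).
\]
Each entry of $\Delta(\infty)$ has second moment at most $C/(n\lambda)$. Let $u,v$ be two columns of $V$, possibly equal, and condition on latent positions with $\|V\|\le2$. Then $u^T\tilde Hv$ has second moment at most $C/(nN)$. Next,
\[
u^T\tilde H^2v=\sum_{i,l,j\ \mathrm{distinct}}u_i\tilde H_{il}\tilde H_{lj}v_j+\sum_{i\ne l}u_iv_i\tilde H_{il}^2 .
\]
In the first sum, two terms are orthogonal unless one path equals or reverses the other. Its second moment is thus at most $C/(nN^2)$. The second sum has conditional variance at most $CN^{-3}\sum_iu_i^2v_i^2\le C/(N^3n\lambda)$.

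The conditional mean of the second sum is $(n-1)/(nN)$ times a $U$-statistic of order two in the $X_i$, with kernel $nu_iv_i\,\kappa(X_i,X_l)(1-\rho\kappa(X_i,X_l))$. By \eqref{eq:f} this kernel has second moment at most $C/\lambda$, so the $U$-statistic has variance at most $C/(n\lambda)$. Altogether, each entry of $\one_\Omega(V^T\tilde H^2V-\bar\Delta)$ has $L^2$ norm at most $C/(N\sqrt{n\lambda})$.

Finally, we control $\Theta-\Delta$ by \eqref{eq:Theta} and \eqref{eq:Lp}. On $\Omega$, both $\vartheta$ and $\sqrt\beta$ are at most $C/\sqrt{C_0}$. Hence, uniformly on the line and in $j,k$,
\[
\bigl\|\one_\Omega(\Theta-z^{-2}\bar\Delta)_{jk}\bigr\|_{L^2}\le C\bigl((n\lambda)^{-1/2}+\beta/\sqrt{C_0}\bigr).
\]
The vector $K\phi$ has three non-zero coordinates. By \eqref{eq:K}, the difference between $\phi^TE\phi$ and the integral in \eqref{eq:main} therefore has $L^2$ norm on $\Omega$ at most
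\[
C\bigl(\eps_2+\eps_3/\sqrt{C_0}\bigr)\le C\bigl(c_1+C_0^{-1/2}\bigr)\eps_3 .
\]
We also have $\|\one_\Omega\Xi^{-1/2}\zeta\|_{L^2}\le C\eps_1\le Cc_1\eps_3$.

Take $c_1$ small and $C_0$ large. By Markov's inequality, with probability at least $1/2$ the event $\Omega$ holds, $\phi^TE\phi\le-c_2\eps_3/2$, and $\|\Xi^{-1/2}\zeta\|\le c_2\eps_3/8$. Since $\|\Phi_d(x)\|\le1$, equations \eqref{eq:T} and \eqref{eq:norm} then give
\[
\rho^{-1/2}\|T_n(x)\|\le\|\Phi_d(x)\|-c_2\eps_3/8 .
\]
Orthogonal matrices preserve norms, so $\err(T_n)\ge c_2\eps_3/8$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbe et al.(2020)]{AFWZ} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.

\bibitem[Bandeira and van Handel(2016)]{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.

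\bibitem[Bordenave et al.(2022)]{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem[Bordenave et al.(2023)]{BCN} C.~Bordenave, S.~Coste and R.~R. Nadakuditi. Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23, 2023.

\bibitem[Boucheron et al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Caponnetto and De Vito(2007)]{CDV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem[Chen et al.(2021)]{CCF} Y.~Chen, C.~Cheng and J.~Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49, 2021.

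\bibitem[Cheng et al.(2021)]{CWC} C.~Cheng, Y.~Wei and Y.~Chen. Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem[Coste and Stephan(2021)]{CS} S.~Coste and L.~Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188, 2021.

\bibitem[Gittens and Mahoney(2016)]{GM} A.~Gittens and M.~W. Mahoney. Revisiting the Nystr\"om method for improved large-scale machine learning. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem[Hoff et al.(2002)]{HRH} P.~D. Hoff, A.~E. Raftery and M.~S. Handcock. Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97, 2002.

\bibitem[Jirak and Wahl(2020)]{JW} M.~Jirak and M.~Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.} 148, 2020.

\bibitem[Lei(2021)]{Lei} J.~Lei. Network representation using graph root distributions. \emph{Ann. Statist.} 49, 2021.

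\bibitem[Levin et al.(2021)]{LRTMP} K.~Levin, F.~Roosta, M.~Tang, M.~W. Mahoney and C.~E. Priebe. Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem[Liu et al.(2026)]{LWW} F.~Liu, K.~Wang and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

\bibitem[Minsker(2017)]{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.

\bibitem[Stephan and Massouli\'e(2020)]{SM} L.~Stephan and L.~Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.

\bibitem[Tang and Cape(2025)]{TC} M.~Tang and J.~Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.

\bibitem[Tang, Park and Priebe(2013)]{TPP} M.~Tang, Y.~Park and C.~E. Priebe. Out-of-sample extension for latent position graphs. arXiv:1305.4893, 2013.

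\bibitem[Tang, Sussman and Priebe(2013)]{TSP} M.~Tang, D.~L. Sussman and C.~E. Priebe. Universally consistent vertex classification for latent positions graphs. \emph{Ann. Statist.} 41, 2013.

\bibitem[Tropp(2011)]{Tropp} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.

\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yan and Levin(2023)]{YL} H.~Yan and K.~Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.
\end{thebibliography}
\end{document}
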